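# Size lower bounds for convergent approximations of affine sparsity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Dong, Ahn and Pang showed that surrogate approximations of an affine sparsity constraint (ASC) system converge to the closure of its solution set under a rounding condition, Assumption A. This condition can always be enforced by adding inequalities. We study how many are needed, without auxiliary variables, for weak hierarchical selection of at most $K$ out of $n$ main effects. For large $K\le n-18$, every ASC system that has the correct closure and satisfies Assumption A has $2^{\Omega(K^2)}$ rows. For $K=\lfloor n/2\rfloor$ this is exponential in the number of variables, the worst order possible. We then consider systems with exactly the correct solution set, for large $K\le n/2$, and capped $\ell_1$ surrogates whose widths on negative and positive coefficients have a fixed ratio $\lambda$. The logarithm of the least number of rows giving convergence is $\Theta(K^2+K\log n)$ for $\lambda=1$. It lies between $\Omega(K\log n)$ and $O(K\log n)+o(K^2)$ for $1<\lambda<2$, and is $O(\log n)$ for $\lambda\ge2$. For $\lambda$ close to 1 it is at least $K^{1+\Omega(1/\log\log K)}$.

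**Keywords** Affine sparsity constraints · Set convergence · Hierarchical variable selection · Formulation size · Induced matchings

**Mathematics Subject Classification** 90C26 · 90C57 · 05C35

## 1 Introduction

Regression models with interactions are often required to respect a hierarchy. Under strong hierarchy, an interaction may be selected only together with both of its main effects. Under weak hierarchy, one of them suffices [5]. Dong, Ahn and Pang [9] model such rules by *affine sparsity constraints* (ASC), which are linear inequalities in the indicators of the nonzero parameters. To obtain a continuous problem, they replace the indicators by surrogates such as capped $\ell_1$, SCAD or MCP. Their set convergence theorem requires a rounding property of the system, called Assumption A.

Assumption A depends on the inequalities chosen to express the rule. The convex hull of the admissible patterns always satisfies it, so every rule is covered in principle. The reach of the theorem therefore depends on how many inequalities are needed. For strong hierarchy with a budget on the main effects, which is Example 2 of [9], the obvious system already works. We show that replacing "strong" by "weak" can make the number of inequalities exponential in the number of variables. This holds for every ASC system with the correct closure, with arbitrary real coefficients (Theorem 1).

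The framework of [9] also permits different surrogates for positive and negative coefficients, and one may hope to use this freedom in place of Assumption A. Let $m_\lambda(n,K)$ be the least number of rows in an exact formulation of weak hierarchy whose capped $\ell_1$ approximations converge, when the two widths have ratio $\lambda$. For fixed $\lambda$ and large $K\le n/2$, we prove the following bounds.

| Ratio | $\log m_\lambda(n,K)$ |
|---|---|
| $\lambda=1$ | $\Theta(K^2+K\log n)$ |
| $1<\lambda<2$ | between $\Omega(K\log n)$ and $O(K\log n)+o(K^2)$ |
| $\lambda\ge2$ | $O(\log n)$ |

The middle regime is not determined completely. We show that its $o(K^2)$ term cannot be removed when $\lambda$ is close to 1, and we relate the remaining gap to the Ruzsa–Szemerédi problem. The lower bounds for $\lambda>1$ require that no admissible pattern be cut off, and Remark 1 shows that they fail otherwise.

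Dong [8] studies integer and complementarity representations of ASC systems, and Baldassarre et al. [2] prove hardness results for related group selection problems. Assumption A is a one-sided form of the LP-consistency of Davarnia, Rajabalizadeh and Hooker [6]. The strongest earlier bound that we know to apply to it is due to Sheshadri [19]. His theorem on monotone linear programs for the clique function implies that, for $K\approx n/2$, a rational system as in Theorem 1 has encoding length $2^{\Omega(n^{1/(3+\eta)})}$ for each $\eta>0$. For linear programs approximating vertex cover, Bazzi et al. [3] prove size $n^{\Omega(\log n/\log\log n)}$ below factor 2, and Pelleriti and Pokutta [17] prove size $2^{\Omega(n)}$ below factor $7/6$. These three results allow auxiliary variables, whereas ours do not. With auxiliary variables, $2^{O(n)}$ inequalities always suffice, so such results cannot yield our bounds $2^{\Omega(n\log n)}$ and $2^{\Omega(n^2)}$.

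Several ideas come from earlier work. Theorem 1 uses the hiding sets of Kaibel and Weltge [15], with fractional points as in [16]. Concealing a parity contradiction by pairwise independence is familiar from integrality gaps [4]. Theorem 2 uses the graphs of Arora, Bollobás, Lovász and Tourlakis [1], who treat relaxations with restricted kinds of inequalities. Induced matchings have been linked to approximate vertex cover in kernelization [13].

Section 2 sets up the problem, and Section 3 treats Assumption A. Section 4 locates the threshold for unequal surrogates. Section 5 gives the upper bounds and studies the middle regime.

*Notation* The vector $\|\beta\|_0$ has entries $|\beta_j|_0$, equal to 1 if $\beta_j\ne0$ and to 0 otherwise. We write $A=A^+-A^-$ for the decomposition into positive and negative parts. Graphs are identified with their edge sets. The vertex cover number is $\tau$ and the independence number is $\alpha$. The *marginals* of a random set $C$ are the numbers $\Pr[i\in C]$. Logarithms are to base 2.

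## 2 Weak hierarchy as an ASC system: preliminary discussion

For $A\in\mathbb R^{m\times N}$ and $b\in\mathbb R^m$, let
$$P(A,b)=\{z\in[0,1]^N\mid Az\le b\},\qquad Z(A,b)=P(A,b)\cap\{0,1\}^N,$$
and let $\mathrm{SOL}(A,b)=\{\beta\mid \|\beta\|_0\in Z(A,b)\}$. By [9, Proposition 4],
$$\operatorname{cl}\mathrm{SOL}(A,b)=\{\beta\mid \|\beta\|_0\le z\text{ for some }z\in Z(A,b)\}.\tag{1}$$

**Assumption A** Whenever a point of $P(A,b)$ equals 1 on an index set $I$, so does a point of $Z(A,b)$.

Adding the row $\sum_{j\in I}z_j\le|I|-1$ for each offending $I$ enforces the assumption. Thus $2^N$ additional rows always suffice.

Our variables are the main effects $\beta_i$, $i\in[n]$, and the interactions $\beta_{ij}$, so $N=n+\binom n2$. The *basic system* is
$$|\beta_{ij}|_0\le|\beta_i|_0+|\beta_j|_0\quad(i<j),\qquad \sum_{i=1}^n|\beta_i|_0\le K.\tag{2}$$
Let $W_{n,K}$ be its set of binary solutions, written $(x,z)$ with $x$ for the main effects. Let $\mathcal H_{n,K}$ be the closure of its solution set. By (1), $\beta\in\mathcal H_{n,K}$ exactly when the graph of nonzero interactions has a vertex cover of size at most $K$ that contains all nonzero main effects.

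We call $(A,b)$ *valid* if $Z(A,b)\supseteq W_{n,K}$, and a *formulation* if equality holds.

*Example 1* For $n=4$ and $K=2$, the point with all $x_i=1/2$ and all $z_{ij}=1$ satisfies the linear inequalities in (2). Covering all six interactions takes three main effects, so Assumption A fails. □

### 2.1 Approximating sets

A *surrogate* $p(\cdot,\delta):\mathbb R\to[0,1]$ is continuous, even, nondecreasing on $[0,\infty)$, zero at the origin, and equal to 1 for $|t|\ge\delta$. Given surrogates $p_j^\pm$, applied coordinatewise, put
$$S_\delta=\{\beta\mid A^+p^+(\beta,\delta)-A^-p^-(\beta,\delta)\le b\}.$$
Convergence as $\delta\downarrow0$ is meant in the Painlevé–Kuratowski sense. Our positive results also give Pompeiu–Hausdorff convergence. For $\lambda\ge1$, the number $m_\lambda(n,K)$ is the least number of rows in a formulation for which $S_\delta\to\mathcal H_{n,K}$ with
$$p_j^-(t,\delta)=\min\{|t|/\delta,1\},\qquad p_j^+(t,\delta)=\min\{\lambda|t|/\delta,1\}.\tag{3}$$

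**Proposition 1** *Let $Z(A,b)\neq\emptyset$.*

(a) *Suppose that for every $\delta$ and $\beta\in S_\delta$, some $z\in Z(A,b)$ equals 1 on $\{j\mid|\beta_j|\ge\delta\}$. Then $S_\delta\to\operatorname{cl}\mathrm{SOL}(A,b)$.*

(b) *If $p^+=p^-$, then $S_\delta\to\operatorname{cl}\mathrm{SOL}(A,b)$ if and only if Assumption A holds.*

*Proof* (a) For $\beta\in S_\delta$, zeroing the entries of modulus below $\delta$ gives a point of (1). Conversely, let $\|\beta\|_0\le z\in Z(A,b)$. On the support of $z$, increase every modulus below $\delta$ to $\delta$. Both surrogate vectors then equal $z$, so the new point is in $S_\delta$. The Hausdorff distance in the maximum norm is therefore at most $\delta$.

(b) Sufficiency, which is due to [9], follows from (a) because $p^+(\beta,\delta)\in P(A,b)$. Suppose that $z\in P(A,b)$ and $I$ violate Assumption A. For $\delta\le1$, put $\beta_j=1$ on $I$. Elsewhere choose $\beta_j\in[0,\delta]$ with $p_j^+(\beta_j,\delta)=z_j$. These points of $S_\delta$ converge to the incidence vector of $I$, which is outside (1). □

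## 3 The cost of Assumption A

Let $302\le K\le n-18$ and $q=\lfloor(K-238)/64\rfloor$. We construct $2^{\Omega(q^2)}$ fractional points that must all be cut off, no two of them by the same row.

### 3.1 A family of inadmissible graphs

Fix $V\subseteq[n]$ with $|V|=K+18\ge64q+256$. Let $T=[q]\times\mathbb F_2$ be the set of *labels*, and let $\Lambda=[4]\times[2]$. Choose 18 disjoint *classes* in $V$:

- for each $\ell\in\Lambda$, two copies $L_\ell$ and $R_\ell$ of $T\times\mathbb F_2$;
- a copy $X$ of the 128 even-weight vectors in $\mathbb F_2^\Lambda$, and a copy $Y$ of the 128 odd-weight vectors.

For a matrix $\sigma\in\mathbb F_2^{q\times q}$ and labels $i=(i',f)$ and $j=(j',g)$, write $\sigma(i,j)=\sigma_{i'j'}+f+g$. Two vertices of $V$ are *compatible* if they belong to two different classes and obey whichever of the following rules applies.

1. Vertices in $L_{a,1}$ and $L_{a,2}$ have equal labels. The same holds for $R_{a,1}$ and $R_{a,2}$.
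2. For $\xi\in X$ and $(i,u)\in L_\ell$, we have $u=\xi_\ell$. For $\eta\in Y$ and $(j,v)\in R_\ell$, we have $v=\eta_\ell$.
3. For $(i,u)\in L_\ell$ and $(j,v)\in R_\ell$, we have $u+v=\sigma(i,j)$.

Let $G_\sigma$ consist of the incompatible pairs in $V$. An independent set of size 18 would have one vertex in each class. The rules would give $\xi_{a,1}+\eta_{a,1}=\xi_{a,2}+\eta_{a,2}$ for all $a$, although $\xi+\eta$ has odd weight. Hence
$$\tau(G_\sigma)\ge K+1.\tag{4}$$

### 3.2 Midpoints

Choose a code $\mathcal C\subseteq\mathbb F_2^{q\times q}$ with minimum Hamming distance at least $q^2/3$. The Gilbert–Varshamov bound allows $|\mathcal C|\ge2^{0.08q^2}$. For $I\subseteq V$, let $\mu(I)$ be the vector indexed by the vertices and pairs of $V$ that indicates which of them lie in $I$.

**Lemma 1** *There are vectors $\mu^\sigma$, $\sigma\in\mathcal C$, with entries in $[0,1]$, such that $\mu^\sigma$ vanishes on $G_\sigma$ and*
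$$\tfrac12(\mu^\sigma+\mu^{\sigma'})\in\operatorname{conv}\{\mu(I)\mid |I|=18\}\qquad(\sigma\ne\sigma').$$

*Proof* Fix $\sigma\ne\sigma'$, and let $D\subseteq[q]^2$ be the set of cells where they differ. Since $|D|\ge q^2/3$, the uniform law on $[q]^2$ equals $\frac13\nu_0+\frac23\nu_1$, where $\nu_0$ is uniform on $D$ and $\nu_1$ is a probability law.

Choose $\omega\in\mathbb F_3^2$ uniformly. The four values $\omega_1,\omega_2,\omega_1+\omega_2,\omega_1-\omega_2$ are uniform and pairwise independent, and at least one is zero. Let $a^*$ be the index of the first zero. Given $\omega$, draw four cells independently, using $\nu_0$ where the corresponding value is zero and $\nu_1$ elsewhere. The cells are uniform and pairwise independent, and cell $a^*$ lies in $D$.

Attach fresh uniform bits $f_a,g_a$ to the two coordinates of cell $a$, obtaining labels $i_a,j_a$. By a fresh fair coin, let $o_{a,1}$ be $\sigma(i_a,j_a)$ or $\sigma'(i_a,j_a)$. Put
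$$o_{a,2}=o_{a,1}\quad(a\ne a^*),\qquad o_{a^*,2}=o_{a^*,1}+1.$$
Choose $\xi\in X$ uniformly and independently, and put $\eta=\xi+o$. The vector $o$ has odd weight. Hence $\eta$ is uniform in $Y$, and it too is independent of the labels and $o$. Let $I$ consist of $\xi$, $\eta$, and the vertices $(i_a,\xi_\ell)\in L_\ell$ and $(j_a,\eta_\ell)\in R_\ell$ for $\ell=(a,l)\in\Lambda$.

The set $I$ has one uniformly distributed vertex in each class, and it always obeys rules 1 and 2. We examine its joint law on two classes.

- *Two of the $L$ and $R$ classes with indices $\ell\neq\ell'$.* The labels are uniform. They are equal if rule 1 applies and independent otherwise. Given the labels and $o$, the two bits are independent and uniform, since $\xi_\ell$ and $\xi_{\ell'}$ are.
- *$(X,L_\ell)$ or $(Y,R_\ell)$.* The vector and the label are independent and uniform, and rule 2 determines the bit.
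- *$(X,R_\ell)$ or $(Y,L_\ell)$.* The vector and the label are independent and uniform. Given both, $o_\ell$ is uniform because of its summand $f_a$ or $g_a$, respectively.
- *$(X,Y)$.* Given $a^*$, the bits $o_{a,1}$ are independent and uniform because of the $f_a$. Together with $a^*$, they determine $o$.
- *$(L_\ell,R_\ell)$.* The two labels and $\xi_\ell$ are independent and uniform. Given these, $o_\ell$ equals $\sigma(i_a,j_a)$ or $\sigma'(i_a,j_a)$ according to a fair coin. This includes $\ell=(a^*,2)$, because the two values differ there.

In the first four cases, the law does not depend on $\sigma$ or $\sigma'$. In the last it is $\frac12(\pi_\sigma+\pi_{\sigma'})$, where $\pi_\sigma$ is uniform on the pairs obeying rule 3 for $\sigma$.

Define $\mu^\sigma$ to be $\pi_\sigma$ on each $L_\ell\times R_\ell$, and the common value of $\mathbb E\mu(I)$ in all other coordinates. It vanishes on $G_\sigma$, and $\mathbb E\mu(I)=\frac12(\mu^\sigma+\mu^{\sigma'})$. □

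**Theorem 1** *Let $302\le K\le n-18$. If $\operatorname{cl}\mathrm{SOL}(A,b)=\mathcal H_{n,K}$ and $(A,b)$ satisfies Assumption A, then $A$ has at least $2^{0.08\lfloor(K-238)/64\rfloor^2}$ rows.*

*Proof* For a $K$-set $C\subseteq[n]$, let $\chi^C$ indicate the vertices of $C$ and the pairs meeting $C$. These vectors are the maximal binary points of $\mathcal H_{n,K}$. By (1), they belong to $Z(A,b)$.

Define an affine map $\Phi(\mu)=(x,z)$ as follows. For $i,j\in V$ and $k\notin V$, put
$$x_i=z_{ik}=1-\mu_i,\qquad z_{ij}=1-\mu_{ij}.$$
All other coordinates are zero. Then $\Phi(\mu(I))=\chi^{V\setminus I}$ whenever $|I|=18$.

The point $\Phi(\mu^\sigma)\in[0,1]^N$ equals 1 on $G_\sigma$. By (4), no point of $Z(A,b)$ does. Assumption A thus forces $\Phi(\mu^\sigma)$ to violate some row. By Lemma 1, the midpoint of any two of these points lies in $P(A,b)$. Each row is therefore violated by at most one of them, and there are at least $|\mathcal C|$ rows. □

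## 4 Unequal surrogates: a threshold

We first record what the basic system achieves.

**Proposition 2** *Let $0<\theta\le1$. Suppose that $p_i^-(t,\delta)\ge1/2$ implies $p_i^+(t,\delta)\ge\theta$ for each main effect $i$. For the system (2), the interaction graph of every point in the outer limit of $S_\delta$ has $\tau\le K/\theta$. If $\theta=1$, then $S_\delta\to\mathcal H_{n,K}$.*

*Proof* For $\beta\in S_\delta$, the set $\{i\mid p_i^-(\beta_i,\delta)\ge1/2\}$ has at most $K/\theta$ elements. It contains each $i$ with $|\beta_i|\ge\delta$ and meets each pair with $|\beta_{ij}|\ge\delta$. This proves the first claim, and Proposition 1(a) gives the second. □

For (3), we may take $\theta=\min\{\lambda/2,1\}$. Thus $m_\lambda(n,K)\le\binom n2+1$ for $\lambda\ge2$. For $\lambda<2$, we shall see that any fixed improvement of the factor $2/\lambda$ by valid rows requires $n^{\Omega(K)}$ of them.

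### 4.1 Three lemmas

**Lemma 2** *Let $\delta\le1$, and let the interactions of $\beta$ form the incidence vector of a graph $G$. Consider a row $a^Tx+c^Tz\le b_0$ of a valid system. Put $\bar x_i=p_i^+(\beta_i,\delta)$ if $a_i\ge0$, and $\bar x_i=p_i^-(\beta_i,\delta)$ otherwise. Suppose that a random set $C$ has marginals $\bar x$, always has size at most $K$, and satisfies*
$$\sum_{e\in G}c_e^+\Pr[e\cap C=\emptyset]\le\sum_{e\notin G}c_e^+\Pr[e\cap C\ne\emptyset].\tag{5}$$
*Then $\beta$ satisfies the approximation of this row.*

*Proof* Let $x$ indicate $C$, and let $z$ indicate the pairs $e$ with $c_e>0$ that meet $C$. Then $(x,z)\in W_{n,K}$. Taking expectations and using (5), we obtain
$$b_0\ge a^T\bar x+\sum_ec_e^+\Pr[e\cap C\neq\emptyset]\ge a^T\bar x+\sum_{e\in G}c_e.$$
The last expression is the approximated row at $\beta$. □

**Lemma 3** *Finitely many random sets, each of size at most $M$, can be coupled so that their total size never exceeds its mean by more than $M$.*

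*Proof* We keep the partial sum of the sizes in an interval of length $M$. Realize that sum as a nondecreasing function of a uniform variable, and the next size as a nonincreasing function of the same variable. Between any two outcomes, they change in opposite directions by at most $M$ each. Their sum therefore changes by at most $M$. □

The next lemma is a bounded-degree version of the construction in [1].

**Lemma 4** *For $w>1/2$ and $\varepsilon>0$, there are $\Delta,\gamma>0$ with the following property. For all large $s$, some graph $\Gamma$ on $s$ vertices has maximum degree at most $\Delta$ and $\tau(\Gamma)\ge(1-\varepsilon)s$, while each of its subgraphs with at most $\gamma s$ edges has a random vertex cover with marginals at most $w$.*

*Proof* Fix $\ell$ with $(\ell+1)/(2\ell+1)\le w$, and let $\eta=1/(6\ell)$. For a large constant $d$, the random graph $G(s,d/s)$ has $\alpha\le\varepsilon s/2$ with probability $1-o(1)$. The expected number of $u$-sets spanning at least $(1+\eta)u$ edges is at most
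$$(es/u)^u\,(edu/2s)^{(1+\eta)u}.$$
For small $\gamma$, the sum of these bounds over $u\le\gamma s$ is $o(1)$.

The expected number of vertices that have degree above $\Delta$ or lie on a cycle of length at most $2\ell$ is at most $ds/\Delta+O(1)$. For large $\Delta$, there are at most $\varepsilon s/2$ such vertices with probability at least $1/2$. Fix an outcome with all these properties, and delete the edges at those vertices. The resulting graph $\Gamma$ has $\alpha\le\varepsilon s$.

We claim that every subgraph with at most $\gamma s$ edges maps homomorphically to the cycle of length $2\ell+1$. Any two vertices of that cycle, equal or not, are joined by a walk of length $2\ell$. A minimal counterexample is therefore connected, has minimum degree at least 2, and has no path of length $2\ell$ whose inner vertices have degree 2. By the girth condition it is not a cycle.

Let it have $u$ vertices and $f$ edges, so that $u\le f<(1+\eta)u$. Suppressing the vertices of degree 2 leaves at most $3(f-u)$ edges, each representing fewer than $2\ell$ original edges. This gives $f<6\ell\eta u=u$, a contradiction.

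The preimage of a uniformly rotated minimum vertex cover of the cycle is the required random cover. □

### 4.2 The lower bound

**Theorem 2** *Let $1/2<w\le\theta<1$ and $\varepsilon_0>0$. There are $c_0>0$ and $K_0$ such that the following holds for $K_0\le K\le n/2$. Suppose that for every $\delta$ and every main effect $i$, some $t_i$ satisfies $w\le p_i^\pm(t_i,\delta)\le\theta$. If a valid system has fewer than $n^{c_0K}$ rows, then the outer limit of $S_\delta$ contains a point whose interaction graph has $\tau\ge(1/\theta-\varepsilon_0)K$.*

*Proof* Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)/(\theta+\varepsilon)>1/\theta-\varepsilon_0$. Let $s=\lfloor K/(\theta+\varepsilon)\rfloor\le n$, and take $\Gamma$ from Lemma 4 with $\gamma\le\varepsilon/4$. For large $K$, we have $\tau(\Gamma)\ge(1/\theta-\varepsilon_0)K$.

Embed $\Gamma$ in $[n]$ by a uniformly random injection, obtaining a graph $G$ with vertex set $U$. Fix $\delta\le1$. Let $\beta_i=t_i$ on $U$ and $\beta_i=0$ elsewhere, and let the interactions indicate $G$.

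Fix a row as in Lemma 2. At each $i\in[n]$, mark the $5\Delta$ incident pairs with the largest $c_e^+$, and let $c_i^*$ be the smallest marked value. Call a pair *heavy* if it is marked at both ends. The heavy pairs form a graph of maximum degree at most $5\Delta$, which does not depend on the injection.

Suppose that the set $J$ of heavy edges of $G$ has size at most $\gamma s$. Take a random cover of $J$ from Lemma 4, and add vertices at random until its marginals on $V(J)$ equal $\bar x$. On $U\setminus V(J)$, select vertices with marginals $\bar x$, using Lemma 3 with $M=1$. The resulting set $C$ satisfies
$$|C|\le2\gamma s+\theta s+1\le K.$$
An edge of $G$ that misses $C$ is unmarked at one of its ends. So the left side of (5) is at most $\Delta\sum_{i\in U}c_i^*$. Each $i\in U$ has at least $4\Delta$ marked pairs outside $G$. Each such pair meets $C$ with probability at least $1/2$ and is counted at most twice. So the right side of (5) is at least $\Delta\sum_{i\in U}c_i^*$, and $\beta$ satisfies the approximated row.

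If instead $|J|>\gamma s$, then some matching of $h=\lceil\gamma s/(2\Delta)\rceil$ edges of $\Gamma$ is mapped to heavy pairs. Exposing its vertices one at a time shows that this has probability at most
$$2^{\Delta s}\Big(\frac{5\Delta}{n-2h}\Big)^h\le n^{-h/2}$$
for large $n$. Choose $c_0$ with $c_0K\le h/2$. By the union bound, some injection gives $\beta\in S_\delta$.

One graph $G$ occurs along a sequence $\delta\downarrow0$. Since $|t_i|<\delta$, the corresponding points converge to a point with interaction graph $G$. □

**Corollary 1** *Let $p_j^-(t,\delta)=\rho(|t|/\delta)$ and $p_j^+(t,\delta)=\rho(\lambda|t|/\delta)$ be surrogates, with $\rho$ strictly increasing on $[0,1]$. Put $\lambda^*=1/\rho^{-1}(1/2)$. If $\lambda\ge\lambda^*$, the approximations of (2) converge to $\mathcal H_{n,K}$. If $1\le\lambda<\lambda^*$ is fixed and $K\le n/2$ is large, every valid system whose approximations converge to $\mathcal H_{n,K}$ has $n^{\Omega(K)}$ rows.*

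*Proof* The first case is Proposition 2. In the second, apply Theorem 2 with $1/\lambda^*<t_i/\delta<1/\lambda$ and with $\varepsilon_0<1/\theta-1$. □

The threshold is $2$ for capped $\ell_1$. It is $2+\sqrt2$ for MCP, where $\rho(u)=2u-u^2$.

*Remark 1* Validity cannot be dropped when $\lambda>1$. Making the budget in (2) an equation preserves the closure. With (3), its approximation $\sum_i p_i^+\le K\le\sum_i p_i^-$ forces exactly $K$ main effects to have modulus at least $\delta$ and the others to vanish. These sets converge to $\mathcal H_{n,K}$. However, they have at least $\binom nK$ components, and no feasible path changes the selected main effects. Theorem 1 does not assume validity, so it excludes such a device when $p^+=p^-$. □

## 5 Intermediate ratios and induced matchings

Let $\mathrm{RS}(s,\kappa)$ be the largest $t$ such that the edges of some graph on $s$ vertices can be partitioned into $t$ induced matchings, each of size at least $\kappa s$. Ruzsa and Szemerédi [18] proved that $\mathrm{RS}(s,\kappa)=o(s)$ for fixed $\kappa>0$.

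### 5.1 Upper bounds

**Lemma 5** *Every graph $G$ on $s$ vertices has a subgraph $H$ with $\tau(H)\ge\tau(G)-\varepsilon s$ and at most $8st$ edges, where $t=\mathrm{RS}(s,\varepsilon/4)+1$.*

*Proof* Each set $I$ of more than $\alpha(G)+\varepsilon s$ vertices contains a matching $M(I)$ of $G$ with more than $\varepsilon s/2$ edges. We claim that, in any nonempty family of such sets, some edge of $G$ lies in at least a $1/(8t)$ fraction of the members.

Otherwise, sample members $I_1,\dots,I_{2t}$ independently. Delete from $M(I_j)$ the edges contained in another sampled set. Each edge is deleted with probability at most $1/4$, so each matching keeps at least half of its edges with probability at least $1/2$. For some outcome, $t$ matchings do so. They are disjoint and induced in their union, contrary to the choice of $t$.

Now choose edges greedily, each time discarding the sets that contain the chosen edge. After $8st$ steps, at most $2^se^{-s}<1$ sets remain. □

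**Theorem 3** *We have $\log m_1(n,K)=O(K^2+K\log n)$. For fixed $\lambda>1$, put $\kappa=(1-1/\lambda)/8$ and $L=\max_{s\le2K+2}8s(\mathrm{RS}(s,\kappa)+1)$. Then*
$$\log m_\lambda(n,K)\le O(K\log n)+\log\sum_{l\le L}\binom{(2K+2)^2}{l}=O(K\log n)+o(K^2).$$

*Proof* For $\lambda=1$, put $L=(2K+2)^2$. For each graph $H$ with at most $2K+2$ vertices in $[n]$ and at most $L$ edges, add to (2) the row
$$\sum_{i\in V(H)}x_i+\sum_{e\in H}(1-z_e)\ge\tau(H).\tag{6}$$
This row is valid, because the selected vertices together with one end of each uncovered edge cover $H$. Counting the rows gives the stated bounds, since $L=o(K^2)$ when $\lambda>1$.

Let $\beta\in S_\delta$, and put $T=\{i\mid p_i^+(\beta_i,\delta)=1\}$ and $K'=K-|T|\ge0$. Let $G$ consist of the pairs disjoint from $T$ with $|\beta_{ij}|\ge\delta$. By Proposition 1(a), it suffices to prove $\tau(G)\le K'$.

If this fails, take an edge-minimal subgraph with vertex cover number $K'+1$. By a theorem of Erdős and Gallai [10], such a graph has at most $2(K'+1)$ nonisolated vertices. It has a subgraph $H$ on these vertices with at most $L$ edges and $\lambda\tau(H)\ge K'+1$. This is trivial for $\lambda=1$, and otherwise follows from Lemma 5 with $\varepsilon=4\kappa$.

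Outside $T$, we have $p_i^+=\lambda p_i^-$. The approximation of (6) therefore gives
$$\sum_ip_i^+(\beta_i,\delta)\ge|T|+\lambda\tau(H)\ge K+1,$$
contrary to the budget row. □

Theorems 1 and 3, Proposition 1(b) and Corollary 1 prove the table in Section 1.

### 5.2 A superlinear exponent

We use the following form of the PCP theorem, namely the existence of assignment testers [7]. There are absolute constants $k_0$ and $\rho_0>0$ with this property. For every Boolean circuit there is a list of constraints, of length polynomial in the circuit size, each involving at most $k_0$ input or auxiliary bits, such that:

- every accepted input extends to an assignment satisfying all constraints;
- an assignment whose input is at relative Hamming distance $d$ from the accepted inputs violates at least a $\rho_0d$ fraction of the constraints.

We also use the Chernoff bound $\Pr[X\ge y]\le2^{-y}$, valid for a sum $X$ of independent indicators and $y\ge6\mathbb EX$.

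**Theorem 4** *For every $\kappa>0$, there are $\lambda_0>1$ and $C_0$ with the following property. Suppose that a bipartite graph with $q\ge C_0$ vertices on each side is partitioned into $t$ induced matchings of size at least $\kappa q$. If $q^{C_0}\le K\le n/2$, $t\ge\log^2K$ and $1\le\lambda\le\lambda_0$, then $\log m_\lambda(n,K)\ge Kt/C_0$.*

*Proof* We construct a random graph with a fixed part. Its vertex cover number will be large, but the fixed part together with any small fraction of the random edges will admit cheaper random covers.

Trim the matchings $M_1,\dots,M_t$ to $k=\lceil\kappa q\rceil$ edges each, and call their union $B$. Put
$$r=64,\qquad \nu=(k/q)^r\ge\kappa^r,\qquad \eta=\kappa^r/32,$$
$$C_1=2+2^{k_0+2}/\rho_0,\qquad R=\lceil16C_1/\kappa^r\rceil.$$
Let $P$ be the largest multiple of $q^r$ with $RC_1P\le K$. Taking $C_0$ large ensures that $P=\Theta(K)$ and that $P$ exceeds any required fixed power of $q$.

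*Step 1: the random edges.* A *type* is an $r$-tuple of vertices from one side of $B$. Create $P/q^r$ vertices of each type, obtaining a set $V$ with $P$ vertices on each side. Write $v_j$ for coordinate $j$ of the type of $v$. For $\omega\in[t]^r$, let
$$I_\omega=\{v\in V\mid v_j\in V(M_{\omega_j})\text{ for all }j\}.$$
This set has $\nu P$ vertices on each side. Below, $\Pr_\omega$ refers to a uniform $\omega$.

A *$j$-candidate* is a pair $uv$ with $u_jv_j\in B$, tagged with its direction $j$. Since the matchings are induced, a candidate lies in $I_\omega$ with probability at most $1/t$. For the same reason, every vertex of $I_\omega$ has exactly $\nu P/k$ incident $j$-candidates inside $I_\omega$.

Choose each candidate independently with probability $\pi=4k/(r\nu P)$, and let $G$ be the graph of chosen pairs. We show that, for a small constant $\zeta>0$, the following hold with probability $1-o(1)$.

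(G1) $|G|\le8tP/\nu$, and $\alpha(G[I_\omega])\le\frac32\nu P$ for every $\omega$.

(G2) For all $v$ and $j$, the sum of $\Pr_\omega[e\subseteq I_\omega]$ over the chosen $j$-candidates $e$ at $v$ is at most $\frac1{16}\Pr_\omega[v\in I_\omega]+\eta$.

(G3) Every nonempty $S\subseteq V$ with $|S|\le\zeta^2P$ has a vertex at which all but at most $\eta t$ of the chosen candidates inside $S$ have the same direction.

A vertex has at most $tP/q$ incident $j$-candidates, and $\pi tP/q\le t/(16\nu)$. So $\mathbb E|G|\le4tP/\nu$, and concentration gives the first part of (G1). A subset of $I_\omega$ with more than $\frac32\nu P$ vertices contains at least half of the $r\nu^2P^2/k$ candidates in $I_\omega$. It is thus independent with probability at most $e^{-2\nu P}$. There are at most $t^r4^{\nu P}$ such subsets in all, which proves (G1).

The sum in (G2) has mean $\frac1{16}\Pr_\omega[v\in I_\omega]$ and independent terms in $[0,1/t]$. It exceeds its mean by $\eta$ with probability at most $e^{-\eta^2t}$. A union bound applies because $t\ge\log^2K$.

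For (G3), fix $S$. Call coordinate $j$ of a vertex $v$ *popular* if more than $\zeta P/q$ vertices of $S$ have the value $v_j$ in that coordinate. For each $j$, at most $\zeta q$ values are popular. Call a $j$-candidate inside $S$ *plain* if $j$ is the unique popular coordinate of each of its ends. All plain candidates at a vertex have the same direction.

Any other $j$-candidate $uv$ inside $S$ has an end, say $v$, at which $j$ is unpopular or another coordinate is popular. Given $u$ and $j$, there are at most $t$ choices of $v_j$. For each of them, there are at most $\zeta P/q+(r-1)\zeta P/q$ such vertices $v$. The expected number of chosen candidates inside $S$ that are not plain is therefore at most
$$|S|\,r^2\zeta t/(16\nu)\le\eta t|S|/12$$
for small $\zeta$. Their number is below $\eta t|S|/2$ except with probability $2^{-\eta t|S|/2}$. A union bound over $S$, followed by averaging the degrees, proves (G3).

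*Step 2: small subgraphs.* Assume (G1)–(G3), and put $L=\eta\zeta^2tP/2$. Let $J\subseteq G$ have at most $L$ edges, and represent each by one chosen candidate. Every nonempty $S\subseteq V$ has a vertex at which all but at most $\eta t$ edges of $J[S]$ have one direction. For $|S|\le\zeta^2P$, this is (G3). For larger $S$, the average degree is below $\eta t$.

Removing such vertices successively orders $V$. Obtain $I'_\omega$ from $I_\omega$ by deleting each vertex that has a later $J$-neighbour in $I_\omega$. Then $I'_\omega$ is independent in $J$, and (G2) gives
$$\Pr_\omega[v\in I'_\omega]\ge\tfrac{15}{16}\Pr_\omega[v\in I_\omega]-2\eta.\tag{7}$$

*Step 3: the fixed edges.* Regard $I_\omega$ as a binary string indexed by the $2q^r$ types. Since $t\le q^2$, a circuit of size $q^{O(1)}$ accepts exactly these $t^r$ strings. Take its list of constraints, and repeat the list until its length $Q$ lies in $[2P/\rho_0,4P/\rho_0]$.

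As in [11], create a *test vertex* for each constraint and each local assignment satisfying it. Define a graph $F$ by joining test vertices that disagree on a bit, and by joining a test vertex to every $v\in V$ whose type it sets to 0. The total number of vertices is $M\le C_1P$.

Consider an independent set of $F\cup G$. Its test vertices define a partial assignment, which we complete with ones. Let the input part be at relative distance $d$ from a nearest string $I_\omega$. The set has at most $(1-\rho_0d)Q$ test vertices. Its other vertices have types set to 1, so at most $2dP$ of them lie outside $I_\omega$. By (G1) and the choice of $Q$, its size is at most $Q+\frac32\nu P$. Thus
$$\tau(F\cup G)\ge\tau_0:=M-Q-\tfrac32\nu P.\tag{8}$$

On the other hand, fix a satisfying extension of each string $I_\omega$, and let $T_\omega$ be its $Q$ test vertices. For $J$ as in Step 2, the complement of $T_\omega\cup I'_\omega$ covers $F\cup J$. By (7), its marginals are at most
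$$w_v=\begin{cases}1-\Pr_\omega[v\in T_\omega]&\text{for a test vertex }v,\\ \min\{1,\ 1-\frac{15}{16}\Pr_\omega[v\in I_\omega]+2\eta\}&\text{for }v\in V.\end{cases}$$
These numbers do not depend on $G$ or $J$. They satisfy $w_v\ge1/16$ on $V$, and $\sum_v w_v\le\tau_0-\nu P/4$. With $\lambda_0=1+\kappa^r/(8C_1)$, it follows that
$$\lambda\sum_vw_v\le\tau_0-\nu P/8.\tag{9}$$

*Step 4: the rows.* Place $R$ disjoint copies of this construction in $[n]$, with independent random edges. From now on, $F$ and $G$ denote the unions over the copies. Put $K_1=\lceil R\tau_0\rceil-1\le K$, and reserve $K-K_1$ further vertices. This is possible because $n\ge2K$.

For $\delta\le1$, let $\beta_v=\delta w_v$ in the copies, $\beta_v=1$ at reserved vertices, and $\beta_v=0$ elsewhere. Let the interactions indicate $F\cup G$. When (G1)–(G3) hold in all copies, (8) shows that the limit of these points lies outside $\mathcal H_{n,K}$.

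Fix a valid row. Among the pairs that carry a candidate, call *heavy* the $h=\lfloor L/(6r\pi)\rfloor$ pairs with the largest $c_e^+$. There are enough pairs, since one copy has at least $tk(P/q)^2\ge h$ of them. Let $c^*$ be the smallest heavy value. The set $J$ of heavy edges of $G$ has expected size at most $L/6$, so $|J|\le L$ except with probability $2^{-L}$.

Suppose that $|J|\le L$ and that (G1)–(G3) hold in all copies. In the copies, the vector $\bar x$ of Lemma 2 satisfies $w_v\le\bar x_v\le\lambda w_v$. Enlarge the random covers from Step 3 to have marginals $\bar x$, and couple them by Lemma 3. By (9), their total size is at most
$$R(\tau_0-\nu P/8)+M\le R\tau_0-1\le K_1.$$
Adding the reserved vertices gives a random cover $C$ of $F\cup J$ with marginals $\bar x$ and $|C|\le K$.

For the graph $F\cup G$, the left side of (5) is at most $8RtPc^*/\nu$. The heavy pairs outside $G$ are also outside $F$, and they contribute at least $(h-L)c^*/16$ to the right side. Since $h=\Theta(tP^2/q)$ and $P/q$ is large, (5) holds. So $\beta$ satisfies the approximated row for every $\delta\le1$.

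If the system has fewer than $2^{L-1}$ rows, some outcome has (G1)–(G3) in all copies and satisfies every row. Convergence then fails. Hence $\log m_\lambda(n,K)\ge L-1=\Omega(Kt)$. □

**Corollary 2** (a) *There are absolute constants $\lambda_0>1$ and $c>0$ such that, for $1\le\lambda\le\lambda_0$ and all large $K\le n/2$,*
$$\log m_\lambda(n,K)\ge K^{1+c/\log\log K}.$$

(b) *We have $\log m_\lambda(2K,K)=K^{1+o(1)}$ for every $\lambda\in(1,2)$ if and only if $\mathrm{RS}(s,\kappa)\le s^{o(1)}$ for every $\kappa>0$.*

*Proof* (a) For all large $q$, there are bipartite graphs as in Theorem 4 with $\kappa=1/4$ and $t\ge q^{\Omega(1/\log\log q)}$ [12, 14]. Take $q=\lfloor K^{1/C_0}\rfloor$.

(b) The "if" part follows from Theorem 3 and Corollary 1. Conversely, suppose that $\mathrm{RS}(s,\kappa)\ge s^a$ for some $a,\kappa>0$ and infinitely many $s$. Apply Theorem 4 to the bipartite double covers of these graphs, with $q=s$ and $K=\lceil s^{C_0}\rceil$. For a fixed $\lambda\in(1,2)$ close to 1, this gives $\log m_\lambda(2K,K)=\Omega(K^{1+a/C_0})$ for infinitely many $K$. □
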